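# Margin Calibration by Deletion: Relative Generalization Bounds for Mean IoU from Stability at the Observed Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Intersection-over-Union (mIoU) measures the errors of each class against the size of that class, so a guarantee for small structures must control relative error. We prove a relative generalization bound for every learning algorithm trained on $N$ i.i.d. images with a loss in $[0,1]$. It compares two envelopes of the loss, formed by deleting at most $h$ images from the observed sample. For $0<\varepsilon\le1$, the risk of the lower envelope is at most $1+\varepsilon$ times the training error of the upper envelope, plus $2h/N$, except with probability $6e^{-\varepsilon h/1000}$. Up to constants, this contains the optimal bound for uniformly stable algorithms. When deletions from the observed sample move the scores little, we obtain lower bounds on hard and soft mIoU. They have no complexity term, and their stability term is not divided by the class frequency. For hard mIoU we show that this term has the optimal order in the range where it dominates. Finally, we give an additive risk certificate that uses $O(\log N)$ retrainings and applies to the fully trained model whenever the retrained models stay close to it.

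## 1 Introduction

Medical image segmentation locates lesions, organs and instruments that often cover a small part of a scan. Its standard measure of quality is mIoU. Annotated scans are scarce, and the pixels of one scan are strongly dependent. It is therefore natural to ask what the training set itself guarantees about mIoU on new images.

Li, Yu and Zhang (2020) addressed this question through margins. They bounded the population mIoU from below by a margin version of the training mIoU, minus an error term. Minimizing that term led to margin-offsets roughly proportional to $1/n_k$, where $n_k$ is the number of training pixels of class $k$. Their error term contains a complexity measure of the network class that cannot be evaluated in practice, and their analysis treats the empirical label distribution as exact. The journal version also leaves open how regularizers such as weight decay affect the generalization of IoU (Yu et al. 2022).

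Algorithmic stability is the usual way to dispense with a complexity measure, but its sharp bounds have two drawbacks here. They assume stability on every possible training set. They are also additive: if one image can move the scores by $\sigma$, they control error rates to within a multiple of $\sigma$. For a class of pixel frequency $p_k$, this controls IoU only to within a multiple of $\sigma/p_k$.

In this paper we remove both drawbacks. We assume throughout that images are i.i.d., with arbitrary dependence among the pixels of an image. There are three results.

1. **A relative bound for every learner.** Theorem 1 compares deletion envelopes of any loss in $[0,1]$. If the observed sample is stable under deletion, it bounds the risk of the loss itself. The learner may be unstable on all other samples.
2. **Lower bounds on mIoU.** Suppose that deleting up to $h$ images moves the scores by at most a third of the margin-offsets, which may depend slowly on the data. Theorem 2 then gives an error of $4L/h+3mh/n_k$ for class $k$, where $m$ is the image size and $L$ is a logarithmic confidence term. If each deleted image moves the scores by at most $1/(2h)$, the same order holds for soft IoU without any margin. Proposition 1 shows that the term $L/h$ is necessary.
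3. **A certificate from few retrainings.** Theorem 3 uses at most $1+\log_2N$ retrainings. When the retrained models stay close to the full model, it certifies the optimal additive stability rate, with an extra $\log N$ in the confidence term.

## 2 Related work

Soft IoU (Rahman and Wang 2016) and Lovász-softmax (Berman, Triki and Blaschko 2018) are training surrogates for the Jaccard index. Class-dependent margins have been derived from Rademacher bounds for balanced error (Cao et al. 2019) and for mIoU (Li, Yu and Zhang 2020). We follow the latter in writing IoU through false negatives and false positives and in replacing these by margin counts.

Uniform stability is due to Bousquet and Elisseeff (2002). Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) obtained nearly optimal tails. Nguyen-Cung and Nguyen (2026) proved that a $\beta$-uniformly stable learner has gap $O(\beta\log(1/\eta)+\sqrt{\log(1/\eta)/N})$ with probability $1-\eta$, and Dewasurendra (2026) proved a matching lower bound. Kutin and Niyogi (2002) allow unstable samples, but their probability enters the bound.

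The closest relative bound that we know is that of Dwork and Feldman (2018) for private prediction. When one example changes the loss by a factor of at most $e^\alpha$, they lose a factor $\exp(O(\sqrt{\alpha\log(1/\eta)}))$. For small $\alpha\log(1/\eta)$, Theorem 1 gives the factor $1+O(\alpha\log(1/\eta))$ with an additive term $O(1/(\alpha N))$.

Several of our tools have earlier sources.

- Lemma 1 adapts the swap of examples inside a moment used by Dwork and Feldman.
- The uniform marks in Theorem 1, and the union bound over them, are related to the fixed-point count of Nguyen-Cung and Nguyen.
- The smoothing step is a form of McShane's (1934) extension. Such extensions are combined with sensitivity to deletion in differential privacy (Raskhodnikova and Smith 2016).
- The gradual release of hidden examples in Theorem 3 resembles the masking of Lei and Fithian (2018).

## 3 Our method

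### 3.1 Problem setup and notations

An example $z=(x,y)$ is an image of $m$ pixels with a mask $y\in[c]^m$. Examples lie in a countable set, as digital images do. The sample $S=(z_1,\dots,z_N)$ is i.i.d. from $P$. It has $n=Nm$ pixels, of which $n_k$ belong to class $k$. We assume $p_k=\mathbb E n_k/n>0$. For a function $f$ of an example, write

$$Pf=\mathbb E f(z),\qquad \Sigma_Sf=\sum_{i=1}^Nf(z_i),\qquad \hat Pf=\Sigma_Sf/N.$$

The Hamming distance between samples is $d(S,S')$. Inequalities between functions hold pointwise.

For $U\subseteq[N]$, let $S_{-U}$ be $S$ with the entries in $U$ replaced by a blank. A learner maps each such sequence $T$ to a model, whose loss is $\ell_T(z)\in[0,1]$. Any random seed is fixed independently of the data.

Fix an integer $1\le h<N$ before sampling. The **deletion envelopes** are

$$\ell_S^-=\min_{|U|\le h}e^{|U|/h}\ell_{S_{-U}},\qquad
\ell_S^+=\max_{|U|\le h}e^{-|U|/h}\ell_{S_{-U}}.$$

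They satisfy $0\le\ell_S^-\le\ell_S\le\ell_S^+\le1$ and involve only subsamples of $S$.

A segmentation model trained on $T$ has scores $s_k(T)$, which are functions of the image and the pixel. It predicts a class of largest score. Let $\mathrm{FN}_k$ and $\mathrm{FP}_k$ be the expected numbers of false-negative and false-positive pixels that the model trained on $S$ produces on $N$ fresh images. Then

$$\mathrm{IoU}_k=\frac{np_k-\mathrm{FN}_k}{np_k+\mathrm{FP}_k},\qquad
\mathrm{mIoU}=\frac1c\sum_k\mathrm{IoU}_k. \tag{1}$$

Replacing the indicator of the predicted class by its softmax probability defines $\mathrm{mIoU}^{\rm soft}$. Its value on the training pixels is $\widehat{\mathrm{mIoU}}{}^{\rm soft}$.

An **offset rule** assigns numbers $\rho_k(S)\ge0$ to each sample, with

$$\rho_k(S')\le2\rho_k(S)\qquad\text{whenever }d(S,S')\le h. \tag{2}$$

Constant offsets qualify. So does $\rho_k=\tau/(n_k+mh)$, because

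$$n_k(S')+mh\ge\max\{n_k(S),mh\}\ge\tfrac12\big(n_k(S)+mh\big).$$

At a pixel, class $k$ *surely wins* if $s_k-\rho_k>s_j+\rho_j$ for all $j\ne k$. It *possibly wins* if $s_k+\rho_k\ge s_j-\rho_j$ for all $j\ne k$. Let $\overline{\mathrm{FN}}_k$ count the training pixels of class $k$ where $k$ does not surely win. Let $\overline{\mathrm{FP}}_k$ count the training pixels of other classes where $k$ possibly wins. The margin-calibrated training score is

$$\overline{\mathrm{mIoU}}=\frac1c\sum_k\frac{n_k-\overline{\mathrm{FN}}_k}{n_k+\overline{\mathrm{FP}}_k}.$$

A bound that divides by $n_k$ is read as vacuous when $n_k=0$.

### 3.2 Theoretical motivation

Our main theorem places no condition on the learner.

**Theorem 1.** *For every learner, every loss in $[0,1]$ and every $\varepsilon\in(0,1]$,*

$$\Pr\Big[P\ell_S^-\ge(1+\varepsilon)\Big(\hat P\ell_S^++\frac hN\Big)\Big]\le6e^{-\varepsilon h/1000}.$$

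We first prove a counting lemma. It handles large deviations in Theorem 1 and also gives the bound for hard predictions. In the proofs, $z_1',\dots,z_N'$ is an independent copy of the sample. The hybrid $S^U$ takes $z_i'$ at the positions in $U$ and $z_i$ elsewhere.

**Lemma 1.** *Let $1\le r\le N$ be an integer. Suppose that functions $a_S\in[0,1]$ and $b_S\ge0$ satisfy $a_{S'}\le b_S$ whenever $d(S,S')\le2r$. Then*

$$\mathbb E\left[\left(\frac{(N-r)Pa_S}{r+\Sigma_Sb_S}\right)^r\right]\le1.$$

**Proof.** Put $D_S=r+\Sigma_Sb_S$. Let $T$ range over ordered $r$-tuples of distinct indices, of which there are at least $(N-r)^r$. The expectation is at most

$$\sum_T\mathbb E\,\frac{\prod_{i\in T}a_S(z_i')}{D_S^r}
=\mathbb E\sum_T\frac{\prod_{i\in T}a_{S^T}(z_i)}{D_{S^T}^r},$$

where we exchanged $z_i$ and $z_i'$ for $i\in T$.

Fix both samples, and let $T_0$ minimize $D_{S^T}$. Set $w_i=1$ for $i\in T_0$ and $w_i=b_{S^{T_0}}(z_i)$ otherwise. Since $d(S^T,S^{T_0})\le2r$, we have $a_{S^T}(z_i)\le w_i$ for all $T$ and $i$. Also $\sum_iw_i\le D_{S^{T_0}}$. The last sum is therefore at most $(\sum_iw_i)^r/D_{S^{T_0}}^r\le1$. ∎

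Lemma 1 alone loses a square root. With a sensitivity of $1/h$ per image, it pays $r/h$ for the swaps and $\log(1/\eta)/r$ for confidence. To avoid the first cost, we insert examples into a bad sample in such a way that the inserted set can be identified uniquely.

**Proof of Theorem 1.** Write $a_S=\ell_S^-$ and $b_S=\ell_S^+$.

*Step 1: a regular function between the envelopes.* If $S$ and $S'$ differ exactly on a set $U$ of size $d\le h$, then $S_{-U}=S'_{-U}$. Hence

$$a_{S'}\le e^{d/h}\ell_{S_{-U}}\le e^{2d/h}b_S. \tag{3}$$

Taking the supremum over all samples $T$, define

$$f_S=\sup_T\Big(1-\frac{2d(S,T)}h\Big)_+a_T,\qquad D_S=h+\Sigma_Sf_S.$$

By (3) and $(1-u)e^u\le1$, we have $a_S\le f_S\le b_S$.

Let $d=d(S,S')\le h/10$. Every $T$ with positive weight in $f_S$ or $f_{S'}$ has $d(S,T)\le0.6h$, so $a_T\le e^{1.2}b_S$. Its two weights differ by at most $2d/h$. Thus

$$|f_{S'}-f_S|\le\frac{7d}h\,b_S. \tag{4}$$

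Let $B$ be the event in the theorem. On $B$,

$$N\ge NPf_S\ge NPa_S\ge(1+\varepsilon)(h+\Sigma_Sb_S)\ge(1+\varepsilon)D_S. \tag{5}$$

Split $B$ into $B_1$, where $\Sigma_Sb_S\le2D_S$, and the remainder $B_2$.

*Step 2: the event $B_2$.* Put $r=\lfloor h/40\rfloor$. If $d(S,S')\le2r$, the definition of $f_S$ gives $a_{S'}\le f_S/0.9$. On $B_2$, (5) gives $NPa_S>2D_S$. Since $r\le N/40$,

$$\frac{(N-r)Pa_S}{r+\Sigma_Sf_S/0.9}\ge\frac{39}{40}\cdot2\cdot0.9>e^{1/2}.$$

Lemma 1 and Markov's inequality give $\Pr[B_2]\le e^{-r/2}\le2e^{-h/80}$. This also holds trivially when $r=0$.

*Step 3: thresholds and marks.* Set $t=h/1000$ and

$$v_S=\frac{tf_S}{D_S}\le10^{-3},\qquad w_S=\frac{52\,t\,b_S}{hD_S}.$$

Let $S\in B_1$, so that $\Sigma_Sw_S\le0.104$. Take any $S'$ at distance $d\le h/100$. From (4), $f_{S'}\le1$ and $D_S\ge h$, we get

$$D_{S'}\ge D_S-\frac{14d}hD_S-d\ge\Big(1-\frac{15d}h\Big)D_S.$$

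Using (4) again, together with $f_S\le b_S$ and $22/0.85<26$,

$$v_{S'}\le v_S+\frac{t}{D_S}\cdot\frac dh\cdot\frac{15f_S+7b_S}{1-15d/h}\le v_S+\frac d2\,w_S. \tag{6}$$

Attach independent uniform marks $\xi_i,\xi_i'\in[0,1]$ to $z_i,z_i'$. Call the marked sample **clean** if $S\in B_1$ and, for every integer $u\ge1$, fewer than $u$ indices satisfy

$$\xi_i\le v_S(z_i)+u\,w_S(z_i). \tag{7}$$

Fix $S\in B_1$. We have $v_S\le t/D_S$ and $\Sigma_Sv_S=t(D_S-h)/D_S$. By $\log(1-v)\ge-v/(1-v)$, the probability that $\xi_i>v_S(z_i)$ for all $i$ is at least

$$\exp\Big(-t\,\frac{D_S-h}{D_S-t}\Big)\ge\exp\Big(-t+\frac{2t^2}N\Big).$$

The last step uses $h-t\ge2t$ and $D_S\le N$.

Given this event, the marks remain independent, and index $i$ satisfies (7) with probability at most $uw_S(z_i)/0.999$. So $u$ or more indices satisfy (7) with probability at most

$$\frac{(0.105u)^u}{u!}\le(0.105e)^u\le3^{-u}.$$

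These bounds sum to $1/2$. Hence, for $S\in B_1$,

$$\Pr[\text{clean}\mid S]\ge\tfrac12\exp(-t+2t^2/N). \tag{8}$$

*Step 4: many sets can be inserted.* For $|U|\le4t$, let $I_U$ be the event that the marked sample is clean and $\xi_i'\le v_S(z_i')$ for all $i\in U$. On $B_1$, (5) gives $Pv_S\ge\pi$, where $\pi=(1+\varepsilon)t/N$. Therefore

$$\sum_{|U|\le4t}\Pr[I_U]\ge\Pr[\text{clean}]\sum_{u\le4t}\binom Nu\pi^u.$$

The inner sum equals $(1+\pi)^N\Pr[\mathrm{Bin}(N,\tfrac{\pi}{1+\pi})\le4t]$. This binomial has mean at most $2t$, so by Markov's inequality the sum is at least

$$\tfrac12(1+\pi)^N\ge\tfrac12\exp\big((1+\varepsilon)t-2t^2/N\big).$$

Combining this with (8),

$$\sum_{|U|\le4t}\Pr[I_U]\ge\tfrac14e^{\varepsilon t}\Pr[B_1]. \tag{9}$$

*Step 5: the inserted set is unique.* Exchanging $(z_i,\xi_i)$ with $(z_i',\xi_i')$ for $i\in U$ preserves the joint law. So $\Pr[I_U]=\Pr[E_U]$, where $E_U$ is the event that the marked hybrid $S^U$ is clean and $\xi_i\le v_{S^U}(z_i)$ for all $i\in U$.

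The events $E_U$ with $|U|\le4t$ are disjoint. Suppose that $E_U$ and $E_V$ both occur with $U\ne V$. By symmetry, assume $u=|V\setminus U|\ge|U\setminus V|$. Then $u\ge1$ and

$$d(S^U,S^V)\le2u\le8t\le h/100.$$

For $i\in V\setminus U$, the $i$-th marked entry of $S^U$ is $(z_i,\xi_i)$. By $E_V$ and (6),

$$\xi_i\le v_{S^V}(z_i)\le v_{S^U}(z_i)+u\,w_{S^U}(z_i).$$

Thus $u$ entries of $S^U$ satisfy (7), which contradicts its being clean.

The left side of (9) is therefore at most $1$, and $\Pr[B_1]\le4e^{-\varepsilon h/1000}$. Adding the bound from Step 2 completes the proof. ∎

Below, "except with probability $\eta$, if $A$ then $C$" means $\Pr[A\text{ and not }C]\le\eta$. The event $A$ may have any probability.

**Corollary 1.1.** *Each of the following holds except with probability $\eta\in(0,1)$.*

*(a) Let $h\ge1000\log(6/\eta)$. If $e^{-|U|/h}\ell_S\le\ell_{S_{-U}}\le e^{|U|/h}\ell_S$ for all $|U|\le h$, then*

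$$P\ell_S\le\Big(1+\frac{1000\log(6/\eta)}h\Big)\Big(\hat P\ell_S+\frac hN\Big).$$

*(b) If $\|\ell_{S_{-U}}-\ell_S\|_\infty\le|U|/h$ for all $|U|\le h$, then*

$$|P\ell_S-\hat P\ell_S|\le\frac{2000\log(12/\eta)}h+\frac{4h}N.$$

**Proof.** Under the condition in (a), both envelopes equal $\ell_S$. Part (b) is trivial if $h<1000\log(12/\eta)$. Otherwise apply (a), with $\eta/2$, to the losses $(1+\ell)/2$ and $1-\ell/2$. Both lie in $[1/2,1]$, so their logarithms change by at most $|U|/h$. ∎

A $\beta$-uniformly stable learner meets the condition in (b) on every sample when $h\le1/\beta$, with the blank read as a fixed example. Taking $h$ of order $\min\{1/\beta,\sqrt{N\log(12/\eta)}\}$ recovers the generalization bound of Nguyen-Cung and Nguyen up to constants. Part (a) is the form that IoU needs.

**Theorem 2.** *Fix $\eta\in(0,1)$ and even integers $h_k\in[2,h]$ before sampling, and let $L=\log(13c/\eta)$. Each of the following holds except with probability $\eta$.*

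*(a) Fix an offset rule. If*

$$\|s_k(S_{-U})-s_k(S)\|_\infty\le\rho_k(S)/3\qquad\text{for all }k\text{ and }|U|\le h, \tag{10}$$

*then*

$$\mathrm{mIoU}\ge\overline{\mathrm{mIoU}}-\frac1c\sum_k\Big(\frac{4L}{h_k}+\frac{3mh_k}{n_k}\Big).$$

*(b) If $\|s_k(S_{-U})-s_k(S)\|_\infty\le|U|/(2h)$ for all $k$ and $|U|\le h$, then*

$$\mathrm{mIoU}^{\rm soft}\ge\widehat{\mathrm{mIoU}}{}^{\rm soft}-\frac1c\sum_k\Big(\frac{2000L}{h_k}+\frac{3mh_k}{n_k}\Big).$$

**Proof.** Fix $k$. In (b), let $\mathrm{FN}_k,\mathrm{FP}_k$ denote the soft population counts, and let the barred symbols denote the soft training counts. Put $\varepsilon=2L/h_k$ in (a) and $\varepsilon=1000L/h_k$ in (b). If $\varepsilon>1$, the claim for class $k$ is trivial, so assume $\varepsilon\le1$. We show that, except with probability $13e^{-L}$, the stated condition implies

$$\mathrm{FN}_k\le e^\varepsilon(\overline{\mathrm{FN}}_k+mh_k),\qquad
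\mathrm{FP}_k\le e^\varepsilon(\overline{\mathrm{FP}}_k+mh_k),\qquad
n_k\le e^\varepsilon np_k+mh_k. \tag{11}$$

*The class size.* The variable $n_k/m$ is a sum of independent variables in $[0,1]$. Hence $\mathbb Ee^{\varepsilon n_k/m}\le\exp((e^\varepsilon-1)np_k/m)$. Except with probability $e^{-L}$, this gives $n_k\le e^\varepsilon np_k+mL/\varepsilon$. The third inequality follows because $L/\varepsilon\le h_k$.

*The errors in (a).* If $S$ satisfies (10), let $a_S(z)$ be the fraction of the $m$ pixels of $z$ that are false negatives for $k$. Let $b_S(z)$ be the fraction that have label $k$ and where $k$ does not surely win. For all other $S$, put $a_S=0$ and $b_S=1$.

Suppose that $S$ and $S'$ both satisfy (10) and $d(S,S')\le h$. Comparing each with their common subsample and using (2) gives $\|s_j(S')-s_j(S)\|_\infty\le\rho_j(S)$ for every class $j$. A class that surely wins under $S$ is then predicted under $S'$, so $a_{S'}\le b_S$. The same inequality is immediate if either sample violates (10).

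Apply Lemma 1 with $r=h_k/2$ and Markov's inequality. Except with probability $e^{-L}$,

$$NPa_S\le r+(N-r)Pa_S\le e^\varepsilon(\Sigma_Sb_S+2r).$$

Multiplying by $m$ gives the first inequality of (11). The second follows in the same way, since a class predicted under $S'$ possibly wins under $S$.

*The errors in (b).* Deleting $U$ changes every softmax probability, and so every sum of them, by a factor of at most $e^{|U|/h}\le e^{|U|/h_k}$. The soft false-negative and false-positive fractions therefore equal their envelopes at depth $h_k$. Theorem 1 gives each of the first two inequalities except with probability $6e^{-L}$.

*From errors to IoU.* Let $J$ be the population IoU and let $\bar J=(n_k-\overline{\mathrm{FN}}_k)/(n_k+\overline{\mathrm{FP}}_k)$. By (1), $(1-J)np_k=\mathrm{FN}_k+J\,\mathrm{FP}_k$. Substituting (11),

$$e^{-2\varepsilon}(1-J)(n_k-mh_k)\le\overline{\mathrm{FN}}_k+J\,\overline{\mathrm{FP}}_k+2mh_k.$$

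The left side is at least $(1-J)n_k-2\varepsilon n_k-mh_k$. Hence

$$(\bar J-J)(n_k+\overline{\mathrm{FP}}_k)=(1-J)n_k-\overline{\mathrm{FN}}_k-J\,\overline{\mathrm{FP}}_k\le2\varepsilon n_k+3mh_k.$$

Thus $\bar J-J\le2\varepsilon+3mh_k/n_k$. A union bound and an average over the classes finish the proof. ∎

Take $h_k$ of order $\min\{h,\sqrt{np_kL/m}\}$. When $n_k$ is comparable to its mean, the error for class $k$ has order

$$\frac Lh+\sqrt{\frac{mL}{n_k}}. \tag{12}$$

The class size enters only the second term. A union bound over powers of two allows $h_k$ to be chosen after seeing $n_k$, at the cost of adding $\log\log_2h$ to $L$.

The next corollary connects weight decay with the $1/n_k$ offsets of Li, Yu and Zhang. It uses the observed counts, without assuming that they estimate the label distribution well.

**Corollary 2.1.** *Let the pixel features $\Phi$ lie in the unit ball of a Hilbert space and be fixed independently of $S$. Let $\varphi$ be convex and $1$-Lipschitz, and let $\omega,R>0$. Suppose that $s_k=\langle w_k,\Phi\rangle$, where $w_k$ minimizes*

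$$\sum_{\text{pixels}}\varphi(\pm\langle w,\Phi\rangle)+\frac\omega2(n_k+mh)\|w\|^2$$

*over $\|w\|\le R$. The sign is positive on class $k$, and both the sum and $n_k$ refer to the retained images. Then every sample satisfies (10) for the offset rule*

$$\rho_k=\frac{6mh(R+1/\omega)}{n_k+mh}.$$

**Proof.** Deleting $U$ changes the objective by a function that is $m|U|(1+\omega R)$-Lipschitz on the ball. Let $w$ and $w'$ be the minimizers before and after deletion. Strong convexity of the first objective and optimality of $w'$ for the second give

$$\frac\omega2(n_k+mh)\|w-w'\|^2\le m|U|(1+\omega R)\|w-w'\|.$$

For $|U|\le h$, this yields $\|w-w'\|\le\rho_k/3$. ∎

### 3.3 A practical implementation

The conditions of Theorem 2 can be met by design. Corollary 2.1 does this for regularized heads on frozen features. Ensembles do it for any architecture. Suppose that the scores average member outputs in $[0,1]$, and that each image index is assigned in advance to at most a fraction $\sigma$ of the members. Deleting $U$ moves the scores by at most $\sigma|U|$. Part (a) then applies with $\rho_k=3\sigma h$, and part (b) applies when $h\le1/(2\sigma)$.

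For a single network, trying every deletion set is infeasible. We now show that a few sets suffice for an additive guarantee. Fix a guess $\beta>0$ for the sensitivity and a parameter $\theta\in(0,1/2]$, both before sampling.

1. Train on $S$. Draw independent marks $\xi_i$, uniform on $(\theta\ell_S(z_i),1]$. Set $g_0\equiv1$.
2. For $r=0,1,\dots$, let $U_r=\{i:\xi_i\le\theta g_r(z_i)\}$.
   - If $U_r$ is empty, return $g=g_r$.
   - If $r\ge1$ and $|U_r|>|U_{r-1}|/2$, give up.
   - Otherwise retrain on $S_{-U_r}$ and set $g_{r+1}=\min\{g_r,\ \ell_{S_{-U_r}}+\beta|U_r|\}$.

**Theorem 3.** *(a) For every learner, except with probability $\eta$, the procedure either gives up or returns $g$ with*

$$Pg\le(1+\theta)\hat P\ell_S+\frac{\log((1+\theta N)/\eta)}{\theta N}.$$

*(b) Let $\theta\le1/(32\beta N)$. For every $S$, the following holds with probability at least $3/4$ over the marks. If each retrained model satisfies $\|\ell_{S_{-U_r}}-\ell_S\|_\infty\le\beta|U_r|$, then the procedure returns a function $g\ge\ell_S$.*

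**Proof.** (a) First run step 2 under a reference law $Q$, in which the marks are uniform on $[0,1]$ and independent of $S$. The regions $A_r=\{(z,\xi):\xi\le\theta g_r(z)\}$ decrease and have masses $q_r=\theta Pg_r>0$.

Let $\mathcal G_r$ record $U_0,\dots,U_r$ and the marked examples outside $U_r$. It determines $A_{r+1}$. By induction, given $\mathcal G_r$, the marked examples in $U_r$ are i.i.d. with their original law conditioned on $A_r$. So $|U_{r+1}|$ is conditionally $\mathrm{Bin}(|U_r|,q_{r+1}/q_r)$.

For fixed $v\in(0,\theta]$, put

$$M_r=\mathbf 1[q_r\ge v]\,(1-v/q_r)^{|U_r|},$$

with $0^0=1$, and stop this process when the procedure ends. While it runs, the binomial generating function gives

$$\mathbb E_Q[M_{r+1}\mid\mathcal G_r]=\mathbf 1[q_{r+1}\ge v]\,(1-v/q_r)^{|U_r|}\le M_r.$$

Also $\mathbb E_QM_0=(1-v)^N$. If the procedure returns $g$ with $\theta Pg\ge v$, the final value of $M$ is $1$. That event therefore has $Q$-probability at most $e^{-Nv}$.

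Let $W=e^{\theta NPg}$ if the procedure returns, and $W=0$ otherwise. Integrating the tail,

$$\mathbb E_QW\le1+\int_0^\theta Ne^{Nv}e^{-Nv}\,dv=1+\theta N.$$

Given $S$, the actual marks are the reference marks conditioned on an event of probability

$$\kappa(S)=\prod_i\big(1-\theta\ell_S(z_i)\big)\ge\exp\big(-\theta(1+\theta)N\hat P\ell_S\big).$$

Hence $\mathbb E[\kappa(S)W]\le\mathbb E_QW\le1+\theta N$, and Markov's inequality proves (a).

(b) Given $S$, the variables $V_i=(\xi_i-\theta\ell_S(z_i))/(1-\theta\ell_S(z_i))$ are i.i.d. uniform on $[0,1]$. Daniels' (1945) theorem states that for such variables and $K\ge1$,

$$\Pr\big[\#\{i:V_i\le v\}\le KNv\text{ for all }v>0\big]=1-1/K.$$

Take $K=4$ and assume this event. Under the condition in (b), $i\in U_{r+1}$ implies $\xi_i\le\theta\ell_S(z_i)+2\theta\beta|U_r|$, and so

$$V_i\le4\theta\beta|U_r|\le|U_r|/(8N).$$

Thus $|U_{r+1}|\le|U_r|/2$ at every round, and the procedure returns. Every function in the minimum defining $g$ is at least $\ell_S$. ∎

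Let $L'=\log((1+N)/\eta)\le N/4$ and take $\theta=\min\{\sqrt{L'/N},1/(32\beta N)\}$. Whenever $g\ge\ell_S$, the certificate reads

$$P\ell_S\le\hat P\ell_S+32\beta L'+2\sqrt{L'/N}.$$

Part (a) remains valid when the guess $\beta$ is wrong. The condition $g\ge\ell_S$ compares a few explicit models and needs no further labeled data. If it cannot be verified, one can add $\mathbb E_x\max_y(\ell_S-g)_+(x,y)$ to the bound and estimate this term on fresh unlabeled images.

### 3.4 Complexity analysis

Given the scores, $\overline{\mathrm{mIoU}}$ takes $O(nc)$ time, since each pixel needs only the two largest values of $s_j+\rho_j$ and of $s_j-\rho_j$. Regularized heads and ensembles need no retraining.

The procedure of Section 3.3 retrains at most $1+\log_2N$ times, because the omitted set halves at each round. The largest omitted set, $U_0$, has expected size at most $\theta N$. With the choice of $\theta$ above, this is at most $\sqrt{NL'}$.

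## 4 Lower bound and analysis

### 4.1 Necessity of the deletion term

The second term of (12) is the ordinary sampling error of a fixed predictor when all pixels of an image behave alike. We show that the first term is also necessary. As in Dewasurendra (2026), the learner selects a single extreme feature.

**Proposition 1.** *Let $p\in(0,1/2]$ with $Np$ an integer. Suppose $7\le L\le h$ and $h^2\le10^{-5}LNp$. For every $m$, there are a two-class distribution with $p_1=p$, constant offsets, and a learner satisfying (10) on every sample, such that*

$$\Pr\big[\overline{\mathrm{mIoU}}-\mathrm{mIoU}\ge10^{-5}L/h\big]\ge e^{-L}.$$

**Proof.** Put $\mu=Np$, $\gamma=L/(448h)$ and $J=\lceil e^{\gamma^2\mu}\rceil$. The assumptions give $\gamma\le1/32$, $\gamma^2\mu\ge3$ and $\gamma\mu\ge7h$.

*Construction.* All pixels of an image share one label, which is $1$ with probability $p$. The input displays this label and $J$ independent fair bits. Let $C_j$ count the retained images with label $1$ and $j$-th bit $1$. Let $j^*$ index a largest count, and let $\Delta$ be its lead over the second largest.

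Set $s_2=0$. Set $s_1=\Delta$ on images with label $1$ and $j^*$-th bit $1$, and $s_1=-\Delta$ on all others. Deleting an image changes $\Delta$ by at most $1$, and the leader can change only through $\Delta=0$. So (10) holds with $\rho_1=\rho_2=3h$.

*A tail comparison.* Let $M$ be the number of training images with label $1$. The integer $\mu$ is a median of $M$, and $\Pr[M<\mu/2]\le e^{-\mu/8}\le1/4$. Hence $\mu/2\le M\le\mu$ with probability at least $1/4$. Condition on such a value of $M$. The counts are then i.i.d. $\mathrm{Bin}(M,1/2)$. Write $G(y)=\Pr[C_1\ge y]$.

For integers $y\ge0$ with $y+1\le M/2+2\gamma\mu$,

$$\frac{\Pr[C_1=y+1]}{\Pr[C_1=y]}=\frac{M-y}{y+1}\ge1-16\gamma\ge e^{-32\gamma}.$$

Hoeffding's inequality gives $\Pr[C_1>M/2+\gamma\mu]\le e^{-2\gamma^2\mu}\le1/(2J)$. So if $G(y)\ge1/J$, at least half of this tail lies in $[y,M/2+\gamma\mu]$. Shifting that part by an integer $0\le u\le\gamma\mu$ gives

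$$G(y+u)\ge\tfrac12e^{-32\gamma u}G(y). \tag{13}$$

Let $x$ be the largest integer with $G(x)\ge1/J$. With $y=\lceil M/2\rceil$ and $u=\lfloor\gamma\mu/64\rfloor$, (13) gives $G(y+u)\ge\frac14e^{-\gamma^2\mu/2}\ge1/J$. Hence $x+1\ge M/2+\gamma\mu/64$. With $y=x$ and $u=6h+1$, it gives $G(x+6h+1)\ge e^{-L/2}/(2J)$.

*The bad event.* One count is at least $x+6h+1$ and all others are at most $x$ with conditional probability at least

$$J\cdot\frac{e^{-L/2}}{2J}\Big(1-\frac1J\Big)^{J-1}\ge\frac{e^{-L/2}}{2e}.$$

The unconditional probability is at least $e^{-L/2}/(8e)\ge e^{-L}$.

On this event $\Delta>6h$, so the margin counts equal the ordinary training counts. Class $1$ has population IoU $1/2$ and training IoU $C_{j^*}/M\ge1/2+\gamma/64$. Class $2$ has training IoU

$$\frac{N-M}{N-C_{j^*}}\ge\frac{N-M}{N-M/2}\ge\frac{1-p}{1-p/2},$$

and the last expression is its population IoU. The gap in mIoU is at least $\gamma/128\ge10^{-5}L/h$. ∎

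### 4.2 Comparison and limitations

Even with its complexity measure set to zero, the class-$k$ error of Li, Yu and Zhang is at least $\sqrt{2m(n-n_k)\log(2c/\eta)}/n_k$ whenever its denominator is positive. The sampling term in (12) is smaller by a factor of order $\sqrt{(n-n_k)/n_k}$. The two results rest on different hypotheses: theirs restricts the hypothesis class, while ours restricts the effect of deletions from the observed sample.

The constants in Theorem 1 and Theorem 2(b) are large, and we report no experiments. Corollary 2.1 shows that offsets of order $1/n_k$ suffice, without claiming that they are optimal. The certificate of Theorem 3 is additive, so using it for IoU costs a factor $1/p_k$. We do not know whether a few retrainings can avoid that factor.

## 5 Conclusion

For i.i.d. images and bounded losses, the response of a learner to deletions from its own training set controls its relative generalization error. When these deletions move the scores little, this gives lower bounds on hard and soft mIoU without a complexity measure or a worst-case stability assumption. For hard mIoU, margin-offsets that absorb the deletion of $h$ images leave a stability error of order $L/h$, whatever the class frequency, and this order is optimal in the range of Proposition 1.
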